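# The Optimal Order of Convergence of First-Derivative Algorithms for Composite Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly $h(f(x))$ can be minimized over $\mathbb R^n$ from values and first derivatives of $f$. Here $h$ is convex, $f$ has Lipschitz continuous second derivatives, and the objective has growth of order $\gamma\in[1,3)$ at the solution. The answer is given by the root $\sigma>1$ of $\gamma\sigma^{n+1}=2\sigma^n+1$. Uniformly in the number of components of $f$, the best deterministic algorithm needs $\log\log(1/\varepsilon)/\log\sigma+O(1)$ evaluations to reach accuracy $\varepsilon$. The lower bound already holds for minimax and for $L_1$ problems. We also give a trust region algorithm that needs neither $\gamma$ nor any constant of the problem. It has R-order at least $\sigma$ per evaluation whenever its iterates are bounded and have a limit point with this growth. Only evaluations are counted, and the subproblems are nonconvex in general. Near an isolated minimizer with quadratic growth, convex subproblems suffice if $h$ is semialgebraic.

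**Key words:** Trust Region Algorithms, Nonsmooth Optimization, Order of Convergence, Lower Bounds.

## 1. Introduction

Yuan (1983) studied trust region algorithms that use first derivatives to solve

$$\min_{x\in\mathbb R^n}F(x)=h(f(x)),\tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is smooth. He proved that the steps are summable under two local conditions, but left the rate of convergence open, remarking that a general superlinear result needs additional conditions. Indeed those algorithms may converge only linearly (Yuan, 1984).

Superlinear convergence has since been obtained by second order corrections (Fletcher, 1982; Yuan, 1985), and by Newton-type methods for piecewise linear-quadratic $h$ (Burke and Engle, 2020; Hang and Sarabi, 2026). These results put second order conditions on a Lagrange multiplier. Anitescu (2002), for nonlinear programs, and Gebken and Ulbrich (2026), for max-type functions, work with growth conditions instead, but use second or higher derivatives. We determine the best rate that first derivatives allow for arbitrary convex $h$ under a growth condition alone.

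Throughout, $f''$ is Lipschitz on bounded sets, $\mathbb R^n$ has the Euclidean norm, and $\mathbb R^m$ has any norm. Except in Lemma 2.4 and Corollary 2.5, $\mathbb R^m$ may be replaced by a Banach space, provided that $h$ is Lipschitz on bounded sets. An *evaluation* at $y$ returns $f(y)$ and $f'(y)$. The function $h$ is known, and all other calculations are free. Let

$$\mathrm{Max}_t(x)=F(x)-\min_{\|d\|\le t}h(f(x)+f'(x)d),\qquad \psi(x)=\mathrm{Max}_1(x),\tag{1.2}$$

so that the Kuhn-Tucker points are the zeros of $\psi$.

Given $\bar x$, put $S=\{x:F(x)=F(\bar x)\}$. *Condition (I$_\gamma$)* holds at $\bar x$ if, for some $\mu,\epsilon_1\in(0,1]$,

$$F(x)-F(\bar x)\ge\mu\,\mathrm{dist}(x,S)^\gamma\qquad\text{for }\|x-\bar x\|\le\epsilon_1.\tag{1.3}$$

We call $\bar x$ *isolated* if it is an isolated point of $S$. *Condition (II)* holds if, for some $\alpha_0\in(0,1]$ and all $x$ near $\bar x$,

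$$\mathrm{Max}_{\|x-\bar x\|}(x)\ge\alpha_0[F(x)-F(\bar x)].\tag{1.4}$$

Yuan's two conditions are (I$_2$) at an isolated point, and (II). The former is weaker than second order sufficiency for a single multiplier. For example, it holds at the origin for $\max\{|x_1^2-x_2^2|,|2x_1x_2|\}$, although every Hessian of the Lagrangian has zero trace.

Our basic algorithm, called a *cycle*, is as follows. Let $\kappa=1/(6\sqrt n)$, and let $e_j$, $j\in\mathbb Z$, run through the coordinate vectors with period $n$. A starting point $x$, a length $J\le\infty$ and radii $\rho_j>0$ ($-n\le j\le J$) are given, with

$$\rho_{-n}\le1,\qquad\rho_{j+1}\le\kappa\rho_j.\tag{1.5}$$

Put $z_j=x$ for $j\le0$. For $-n\le j<J$, one evaluation is made at

$$y_j=z_j+\rho_je_j.\tag{1.6}$$

For $0\le j<J$, a bilinear map $T_j$ and a quadratic model $q_j$ of $f$ are defined by

$$T_j[y_l-y_j,\cdot\,]=f'(y_l)-f'(y_j),\qquad j-n\le l<j,\tag{1.7}$$

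$$q_j(z)=f(y_j)+f'(y_j)(z-y_j)+\tfrac12T_j[z-y_j,z-y_j].$$

The next point $z_{j+1}$ is a global solution of

$$\min\ h(q_j(z))\quad\text{subject to}\quad z\in\Omega_j=\{z:\|z-z_j\|\le\kappa\rho_j\}.\tag{1.8}$$

Thus $z_j$ is available after $n+j$ evaluations. Quadratic models of $f$ built from past data go back to Schnabel and Frank (1984), and (1.7) is the multivariate secant equation (Ortega and Rheinboldt, 1970) for $f'$. Prescribed superlinearly decreasing radii are also used by Gebken and Ulbrich (2026).

To state the main result, let $\mathcal P(n,\gamma,\mu)$ be the class of problems (1.1), with any finite $m$ and any norm on $\mathbb R^m$, that have the following properties.

- The function $h$ has Lipschitz constant 1.
- On the ball $\|x\|\le2$, the maps $f$, $f'$ and $f''$ have Lipschitz constant 1.
- For some $x^*$ with $\|x^*\|\le1$, we have $F(x)-F(x^*)\ge\mu\|x-x^*\|^\gamma$ on that ball.

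Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic algorithm can find a point within distance $\varepsilon$ of $x^*$ for every problem in the class. For $1\le\gamma<3$, let $\sigma=\sigma(n,\gamma)$ be the unique root in $(1,\infty)$ of

$$\gamma\sigma=2+\sigma^{-n}.\tag{1.9}$$

**Theorem 1.1** *Let $n\ge1$ and $1\le\gamma<3$. For every sufficiently small $\mu>0$,*

$$N(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log\sigma}+O(1)\qquad\text{as }\varepsilon\to0,\tag{1.10}$$

*where the $O(1)$ term depends only on $n$, $\gamma$ and $\mu$. The same formula holds if the class is restricted to $h=\|\cdot\|_\infty$, or to $h=\|\cdot\|_1$.*

For quadratic growth, $\sigma$ is about $1.366$, $1.297$ and $1.138$ when $n=1$, $2$ and $10$.

Section 2 proves the upper bound, and shows when (1.8) can be replaced by convex subproblems. Section 3 gives an algorithm that attains the order $\sigma$ without knowing $\gamma$, also at nonisolated solutions. Sections 4 and 5 prove the lower bound for minimax and $L_1$ problems. Section 4 also shows that the restriction $\gamma<3$ is necessary, and bounds what further smoothness of $f$ can gain.

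## 2. Secant Models

In this section we estimate the error of the models and deduce the local rate. Write

$$E_j=\rho_j^2\rho_{j-n}.$$

Besides (1.8), we consider a weaker rule, under which $z_{j+1}$ is any point $z\in\Omega_j$ such that

$$h(q_j(z))\le h(q_j(z_j)),\qquad h(q_j(z))-\min_{u\in\Omega_j}h\big(q_j(z)+q_j'(z)(u-z)\big)\le E_j.\tag{2.1}$$

Such a point can be found by solving finitely many convex problems, with no further evaluation of $f$. Start at $z=z_j$. If the second inequality fails and $u$ attains the minimum, then convexity gives

$$h(q_j(z+t(u-z)))\le h(q_j(z))-tE_j+Ct^2,\qquad 0\le t\le1,$$

with $C$ independent of $z$ and $u$. A backtracking search therefore reduces $h(q_j)$ by a fixed amount, which can happen only finitely often. The idea that stationary points of the subproblem may suffice is due to Anitescu (2002).

**Lemma 2.1** *Under either rule, (1.7) determines $T_j$. If the starting point lies in a given bounded set, there is a constant $c_1$ such that, for all $z,u\in\Omega_j$,*

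$$\big|h\big(q_j(z)+q_j'(z)(u-z)\big)-h\big(f(z)+f'(z)(u-z)\big)\big|\le c_1E_j.\tag{2.2}$$

*In particular $|h(q_j(z))-F(z)|\le c_1E_j$ on $\Omega_j$.*

**Proof** For $l<j$, (1.5) gives

$$\|z_l-z_j\|\le2\kappa\rho_l,\qquad\rho_j\le\kappa\rho_l.\tag{2.3}$$

Hence $u_l=(y_l-y_j)/\rho_l$ satisfies $\|u_l-e_l\|\le3\kappa=1/(2\sqrt n)$. The matrix with columns $u_{j-n},\dots,u_{j-1}$ is thus within distance $1/2$ of a permutation matrix, so its inverse has norm at most 2. This determines $T_j$.

Let $L$ be a Lipschitz constant of $f''$ on a ball containing all the points. By (1.7), Taylor's theorem and $\|u_l\|\le3/2$,

$$\|(T_j-f''(y_j))[u_l,\cdot\,]\|\le\tfrac98L\rho_l\le\tfrac98L\rho_{j-n}.$$

Every unit vector is a combination of the $u_l$ whose coefficients have absolute sum at most $2\sqrt n$. Therefore $\|T_j-f''(y_j)\|\le3\sqrt nL\rho_{j-n}$.

Since $\|z-y_j\|\le2\rho_j$ on $\Omega_j$, we obtain

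$$\|q_j(z)-f(z)\|\le C\rho_j^2\rho_{j-n},\qquad\|q_j'(z)-f'(z)\|\le C\rho_j\rho_{j-n},$$

where $C$ depends only on $n$ and $L$. Now (2.2) follows from $\|u-z\|\le\rho_j$ and the Lipschitz continuity of $h$. $\square$

**Lemma 2.2** *Let (I$_\gamma$) hold at $\bar x$. Suppose either that rule (1.8) is used, or that $\bar x$ is isolated, (II) holds and rule (2.1) is used. There are positive constants $c_2\le1$, $c_3$ and $\epsilon_2$ with the following property. If $\|x-\bar x\|\le\epsilon_2$, $\rho_{-n}\le\epsilon_2$, and*

$$F(x)-F(\bar x)\le c_2\rho_0^\gamma,\qquad c_3E_j\le\rho_{j+1}^\gamma\quad(0\le j<J),\tag{2.4}$$

*then for every $j\ge 0$ in the cycle*

$$F(z_j)-F(\bar x)\le c_2\rho_j^\gamma,\qquad\mathrm{dist}(z_j,S)\le\kappa\rho_j/3.\tag{2.5}$$

**Proof** Put

$$c_2=\tfrac12\mu(\kappa/3)^\gamma,\qquad c_3=(2c_1+1)/(\alpha_0c_2),$$

with $\alpha_0=1$ in the first case. By (2.3), we may choose $\epsilon_2$ so that the whole cycle lies in the neighbourhood where the conditions hold. In the second case we also arrange that $\mathrm{dist}(\cdot,S)=\|\cdot-\bar x\|$ there. The second part of (2.5) follows from the first by (1.3). We prove the first by induction.

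Under rule (1.8), the region $\Omega_j$ contains a point of $S$. Hence Lemma 2.1 gives

$$F(z_{j+1})-F(\bar x)\le2c_1E_j\le c_2\rho_{j+1}^\gamma.$$

Under rule (2.1), put $z=z_{j+1}$. The first inequality of (2.1) gives

$$F(z)-F(\bar x)\le c_2\rho_j^\gamma+2c_1E_j\le2c_2\rho_j^\gamma,$$

so $\|z-\bar x\|\le\kappa\rho_j/3$. Thus $z+d\in\Omega_j$ whenever $\|d\|\le\|z-\bar x\|$. By (II), (2.2) and the second inequality of (2.1),

$$\alpha_0[F(z)-F(\bar x)]\le\mathrm{Max}_{\|z-\bar x\|}(z)\le(2c_1+1)E_j\le\alpha_0c_2\rho_{j+1}^\gamma.\qquad\square$$

**Theorem 2.3** *Let the hypotheses in the first two sentences of Lemma 2.2 hold, with $1\le\gamma<3$. There are $c,\Delta\in(0,1)$ such that the infinite cycle with*

$$\rho_j=c\,\Delta^{\sigma^j},$$

*started sufficiently near $\bar x$, converges to a point $z_\infty\in S$, and $\|z_j-z_\infty\|\le\rho_j$ for $j\ge0$. Moreover, $N(\varepsilon)$ is at most the right-hand side of (1.10).*

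**Proof** By (1.9), $E_j=c^{3-\gamma}\rho_{j+1}^\gamma$. Choose $c$ with $c_3c^{3-\gamma}\le1$. Then choose $\Delta$ so small that (1.5) holds and $\rho_{-n}\le\epsilon_2$. The remaining hypotheses of Lemma 2.2 hold when $x$ is near $\bar x$. The first assertion now follows from (2.3) and (2.5).

On $\mathcal P(n,\gamma,\mu)$, condition (I$_\gamma$) holds at $x^*$ with $\epsilon_1=1/2$, and all the above constants can be chosen to depend only on $n$, $\gamma$ and $\mu$. Since $F$ has Lipschitz constant 1 on the ball, the best point of a fixed finite grid in the unit ball is a valid starting point. After $n+j$ more evaluations we have $\|z_j-x^*\|\le\Delta^{\sigma^j}$, which gives the bound. $\square$

Yuan (1983) verified (II) for minimax and $L_1$ problems under strict complementarity and second order sufficiency. Quadratic growth is enough. To show this we use a theorem of Drusvyatskiy and Ioffe (2015): if a lower semicontinuous semialgebraic function grows quadratically about a strict local minimizer $\bar x$, then there is $c>0$ such that its subgradients $v$ at all points $u$ near $\bar x$ satisfy $\|v\|\ge c\|u-\bar x\|$.

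**Lemma 2.4** *If $h$ is semialgebraic and (I$_2$) holds at an isolated point $\bar x$, then (II) holds.*

**Proof** Let $\hat F=h\circ q$, where $q$ is the quadratic Taylor polynomial of $f$ at $\bar x$. Then $\hat F$ is semialgebraic and $\hat F(u)-F(u)=O(\|u-\bar x\|^3)$, so the quoted theorem applies to $\hat F$.

If (II) fails, there are points $x_i\to\bar x$, with $t_i=\|x_i-\bar x\|>0$, such that

$$\mathrm{Max}_{t_i}(x_i)=o(F(x_i)-F(\bar x)).$$

The choice $d=\bar x-x_i$ gives $\mathrm{Max}_{t_i}(x_i)\ge F(x_i)-F(\bar x)-O(t_i^2)$. Hence $F(x_i)-F(\bar x)=O(t_i^2)$ and $\mathrm{Max}_{t_i}(x_i)=o(t_i^2)$. By Taylor's theorem, there is $C>0$ such that

$$\hat F(u)\ge\hat F(x_i)-o(t_i^2)-C\|u-x_i\|^2\qquad\text{for }\|u-x_i\|\le t_i.$$

A minimizer $u_i$ of $\hat F(u)+2C\|u-x_i\|^2$ on this ball therefore satisfies $\|u_i-x_i\|=o(t_i)$. It is an interior point, so $4C(x_i-u_i)$ is a subgradient of $\hat F$ at $u_i$. This subgradient has norm $o(t_i)$, while $\|u_i-\bar x\|\ge t_i/2$. That is a contradiction. $\square$

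**Corollary 2.5** *If $h$ is semialgebraic and (I$_2$) holds at an isolated point, then the local order $\sigma(n,2)$ of Theorem 2.3 is attained with convex subproblems only.*

**Proof** Combine Lemma 2.4 with Theorem 2.3 under rule (2.1). $\square$

The corollary covers minimax, $L_1$ and largest eigenvalue problems. Strict complementarity and uniqueness of multipliers are not needed.

## 3. Convergence Results

The radii of Theorem 2.3 depend on the problem. We now remove this dependence by running cycles of increasing length with a trial order $\theta_k$, which is corrected according to the progress made. Progress is measured by a regularized step with difference approximations, of the kind used in the smooth case by Nesterov and Polyak (2006) and Grapiglia, Gonçalves and Silva (2022).

Let $x_1$ be given, and put $M=1$ and $\theta_1=2$. The $k$-th iteration has three steps.

*Step 1.* Stop if $\psi(x_k)=0$. Otherwise put $\tau_k=\min\{1,\psi(x_k)\}$, and define a bilinear map $T$ by

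$$T[\tau_ke_i,\cdot\,]=f'(x_k+\tau_ke_i)-f'(x_k),\qquad 1\le i\le n.$$

Let

$$\phi_k(d)=h\big(f(x_k)+f'(x_k)d+\tfrac12T[d,d]\big),\qquad\omega_k(d)=\|d\|^2(\|d\|+\tau_k).$$

Let $d_k$ minimize $\phi_k+2M\omega_k$ globally on $\|d\|\le1$. While $F(x_k+d_k)>\phi_k(d_k)+M\omega_k(d_k)$, double $M$ and recalculate $d_k$. Put

$$D_k=F(x_k)-\phi_k(d_k)-2M\omega_k(d_k).$$

*Step 2.* If $k\ge2$, set $\theta_k$ by the following rule, applied with $i=k-1$. Iteration $i$ is *successful* if $D_{i+1}\le D_i^{\theta_i^i/3}$, and

$$\theta_{i+1}=\begin{cases}\min\{3,\ \theta_i+1/i\}&\text{if it is successful},\\ \max\{1+1/i,\ \theta_i-i^{-1/2}\}&\text{otherwise.}\end{cases}\tag{3.1}$$

*Step 3.* Put $\rho_j=D_k^{\theta_k^j/3}$ for $-n\le j\le k$. If (1.5) holds, run the cycle of length $k$ from $x_k$ under rule (1.8), and evaluate at its final point. Let $x_{k+1}$ be the better of that point and $x_k+d_k$. If (1.5) fails, let $x_{k+1}=x_k+d_k$.

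Note that $1+1/k\le\theta_k\le3$. Apart from doublings of $M$, the iteration makes at most $k+2n+2$ evaluations.

In the rest of this section, the sequence $\{x_k\}$ is assumed to be infinite and bounded. We write $F^*=\lim F(x_k)$ and $g_k=F(x_k)-F^*$.

**Lemma 3.1** *The parameter $M$ is doubled only finitely often, and there is $c_4>0$ such that*

$$c_4\psi(x_k)^2\le D_k\le g_k-g_{k+1},\qquad\|x_{k+1}-x_k\|\le g_k^{1/3}.\tag{3.2}$$

*In particular $\psi(x_k)\to0$.*

**Proof** We have $\|T-f''(x_k)\|\le C\tau_k$, and hence

$$|F(x_k+d)-\phi_k(d)|\le C\omega_k(d)\qquad\text{for }\|d\|\le1,\tag{3.3}$$

with constants independent of $k$. So doubling stops once $M\ge C$. The test in Step 1 gives

$$F(x_{k+1})\le F(x_k+d_k)\le F(x_k)-D_k-M\omega_k(d_k).\tag{3.4}$$

Let $u$ attain the minimum in the definition of $\psi(x_k)$. Using the step $tu$ and the convexity of $h$, we find

$$D_k\ge t\psi(x_k)-C't^2,\qquad 0\le t\le1,$$

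where we may take $C'\ge\sup_k\psi(x_k)$. Hence $D_k\ge\psi(x_k)^2/(4C')$.

Thus $F(x_k)$ decreases to a finite limit. Inequality (3.4) yields $D_k\le g_k-g_{k+1}$ and $\|d_k\|^3\le g_k$. By (2.3), a cycle ends within distance $\rho_0=D_k^{1/3}\le g_k^{1/3}$ of $x_k$. $\square$

**Lemma 3.2** *Suppose that a limit point $\bar x$ of $\{x_k\}$ satisfies (I$_\gamma$) with $1\le\gamma<3$. There is $b>0$ such that, for all large $k$,*

$$g_{k+1}\le g_k^{1+b},\qquad g_k/2\le D_k\le g_k,\qquad\|x_k-\bar x\|\le2g_k^{1/3}.\tag{3.5}$$

**Proof** We have $F(\bar x)=F^*$. If $x_k$ is near $\bar x$, the step to a nearest point of $S$ has length $t\le(g_k/\mu)^{1/\gamma}$. Using this step in the definition of $D_k$, together with (3.3) and the bound $\tau_k\le(g_k/c_4)^{1/2}$, we obtain

$$g_{k+1}\le g_k-D_k\le Ct^2(t+\tau_k)\le C'\big(g_k^{3/\gamma}+g_k^{2/\gamma+1/2}\big).$$

Both exponents exceed 1. So the first two statements of (3.5), and $g_{k+1}\le g_k/8$, hold whenever $x_k$ is in a certain neighbourhood of $\bar x$.

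By (3.2), the total length of the subsequent steps is at most $2g_k^{1/3}$ for as long as the iterates stay in that neighbourhood. An iterate that is sufficiently near $\bar x$ therefore keeps all later ones there. Thus the sequence converges, its limit is $\bar x$, and the last statement follows. $\square$

**Theorem 3.3** *Let $\{x_k\}$ be infinite and bounded, and let a limit point $\bar x$ satisfy (I$_\gamma$) with $1\le\gamma<3$. Then $x_k\to\bar x$. If $\xi_N$ is the latest iterate after $N$ evaluations, then*

$$\liminf_{N\to\infty}\Big(\log\frac1{\|\xi_N-\bar x\|}\Big)^{1/N}\ge\sigma(n,\gamma).\tag{3.6}$$

**Proof** Put $a_k=\log(1/D_k)$. By (3.5), $a_k$ is eventually increasing and grows at least geometrically. The radii of the $k$-th iteration satisfy

$$\rho_{j+1}/\rho_j\le\exp(-3^{-n-1}a_k/k),\qquad\rho_{-n}\le\exp(-3^{-n-1}a_k).$$

So the cycle is run for all large $k$, and $\rho_{-n}\to0$.

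Fix $\eta>0$, and suppose that $k$ is large and $\theta_k\le\sigma-\eta$. Since $\gamma<3$, we have

$$g_k\le2D_k\le c_2D_k^{\gamma/3}=c_2\rho_0^\gamma.$$

Also $2+\theta_k^{-n}-\gamma\theta_k\ge\eta$ by (1.9), so for $j\ge0$

$$E_j/\rho_{j+1}^\gamma=\rho_j^{\,2+\theta_k^{-n}-\gamma\theta_k}\le\rho_0^\eta\le1/c_3.$$

Lemma 2.2 now gives $D_{k+1}\le g_{k+1}\le\rho_k$, which means that the iteration is successful.

Now $\sigma<3$, the series $\sum1/k$ diverges, and the decrements in (3.1) tend to zero. Hence $\theta_k$ eventually exceeds $\sigma-\eta$ and then stays above $\sigma-2\eta$. Therefore $\liminf\theta_k\ge\sigma$.

It follows that every sufficiently late unsuccessful iteration $k\le K$ lowers $\theta_k$ by $k^{-1/2}\ge K^{-1/2}$. The increases up to iteration $K$ total $O(\log K)$. Thus only $O(\sqrt K\log K)$ of the first $K$ iterations are unsuccessful. A successful iteration gives $a_{k+1}\ge\theta_k^ka_k/3$. Consequently

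$$\log a_K\ge\tfrac12K^2\,(\log\sigma-o(1)).$$

The first $K$ iterations make at most $\tfrac12K^2+O(K)$ evaluations, and $\|x_K-\bar x\|\le2(2D_K)^{1/3}$. This proves (3.6). $\square$

## 4. Minimax Problem

In this section $h=\|\cdot\|_\infty$. We construct $f$ while answering the queries of a given deterministic algorithm, in the manner of Nemirovski and Yudin (1983).

Two observations are used. First, any $n$ points lie in a hyperplane, and the square of the distance to that hyperplane is invisible to evaluations at those points. Second, a minimax problem can contain a separate system of equations for each scale of distance from its solution.

Let $K\le\infty$ be the number of stages and put $\Lambda=16\sqrt n$. Let $r_k>0$ satisfy

$$r_1\le\tfrac12,\qquad r_{k+1}\le r_k/(8\Lambda+24).\tag{4.1}$$

Put $w_0=0$. When the algorithm chooses its $k$-th point $y_k$, let $\lambda_k$ be the signed distance to a hyperplane containing all $y_i$ with $\max\{1,k-n+1\}\le i\le k$. Set $w_k=w_{k-1}\pm r_k\nabla\lambda_k$, with the sign chosen so that $|\lambda_k(w_k)|\ge r_k$. For $j\ge k$ we then have

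$$\|w_j-w_k\|\le2r_{k+1},\qquad\|y_k-w_j\|\ge|\lambda_k(w_j)|\ge r_k/2.\tag{4.2}$$

Let $x^*=w_K$, or $x^*=\lim w_k$ if $K=\infty$. Then $\|x^*\|\le1$.

We shall choose smooth real functions $p_k$, each determined by $y_1,\dots,y_{k+1}$, such that

$$p_k(w_{k+1})=1,\qquad p_k(y_i)=0,\quad\nabla p_k(y_i)=0\quad(i\le k),\tag{4.3}$$

$$\|\nabla p_k(x)\|\le2^{-k-2}/r_{k+1}\qquad\text{for }\|x-w_k\|\le r_k/8.\tag{4.4}$$

Given these, define maps $G_k:\mathbb R^n\to\mathbb R^n$ by

$$G_1(x)=x-w_1,\qquad G_{k+1}(x)=G_k(x)-p_k(x)v_k,\qquad v_k=G_k(w_{k+1}).\tag{4.5}$$

By (4.3), $G_k(w_k)=0$. Moreover, for $j\ge k$, the value and derivative of $G_j$ at $y_k$ are those of $G_k$, which is determined by $y_1,\dots,y_k$. So the $k$-th query can be answered for all the maps $G_j$ at stage $k$, consistently with every later choice.

Put $s_1=1$ and $s_k=r_k^{\gamma-1}$ for $k\ge2$. Put $b_k=3r_{k+1}$ for $k<K$, and $b_K=0$ if $K$ is finite. Define

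$$\Phi(x)=\sup_k\ s_k\max\{0,\ \|G_k(x)\|_\infty-b_k\}.$$

**Lemma 4.1** *Let $\gamma\ge1$, and let (4.1), (4.3) and (4.4) hold. Then $\|v_k\|\le2r_{k+1}$ and $\Phi(x^*)=0$. Moreover,*

$$\Phi(x)\ge4(\|x-x^*\|/\Lambda)^\gamma\qquad\text{for }\|x-x^*\|\le3.\tag{4.6}$$

**Proof** We show by induction that $\|G_k'-I\|\le1/2$ on the ball $B_k$ of radius $(\Lambda+1)r_k$ about $w_k$. This implies

$$\tfrac12\|x-w_k\|\le\|G_k(x)\|\le\tfrac32\|x-w_k\|\qquad\text{on }B_k,\tag{4.7}$$

and in particular $\|v_k\|\le2r_{k+1}$.

If $x\in B_k$ and $i<k$, then $\|x-w_i\|\le(\Lambda+3)r_{i+1}\le r_i/8$. Hence (4.4) and the inductive hypothesis give

$$\|G_k'(x)-I\|\le\sum_{i<k}2r_{i+1}\cdot2^{-i-2}/r_{i+1}\le\tfrac12,$$

as required. From (4.2) and (4.7) we get $\|G_k(x^*)\|\le b_k$ for every $k$, so $\Phi(x^*)=0$.

Let $t=\|x-x^*\|\in(0,3]$. Let $k\le K$ be the largest index with $t\le\Lambda r_k$, or let $k=1$ if there is none. Then the lower bound in (4.7) holds at $x$, because either $x\in B_k$ or $G_k$ is the translation $G_1$. Also $s_k\ge(t/\Lambda)^{\gamma-1}$.

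If $k<K$, then $r_{k+1}<t/\Lambda$, and so

$$\|G_k(x)\|_\infty-b_k\ge\frac{t-2r_{k+1}}{2\sqrt n}-3r_{k+1}\ge\frac t{2\sqrt n}-4r_{k+1}\ge\frac{4t}\Lambda.$$

If $k=K$, the left-hand side is at least $t/(2\sqrt n)\ge4t/\Lambda$. Multiplication by $s_k$ gives (4.6). $\square$

We let $f$ have the $2nK$ components

$$1+c\,s_k\big(\pm G_{k,i}(x)-b_k\big),\qquad k\le K,\quad1\le i\le n.\tag{4.8}$$

Suppose that the first three derivatives of the maps $s_kG_k$ are bounded on $\|x\|\le2$ by a constant that depends only on $n$. For a small $c=c(n)>0$, the components (4.8) are then positive on this ball, so $F=1+c\Phi$ there. Hence the problem satisfies the three conditions defining $\mathcal P(n,\gamma,\mu)$ for every $\mu\le4c\Lambda^{-\gamma}$. It remains to choose $r_k$ and $p_k$.

**Theorem 4.2** *Let $1\le\gamma<3$. There are positive constants $A$ and $\mu_0$, depending only on $n$ and $\gamma$, such that the following hold for every deterministic algorithm.*

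*(a) For each finite $K$, there is a minimax problem in $\mathcal P(n,\gamma,\mu_0)$, with $m=2nK$, on which the output after $K-1$ evaluations is at distance at least $\exp(-A\sigma^K)$ from $x^*$.*

*(b) There is a single minimax problem with countably many components, satisfying the same bounds, on which the evaluation points satisfy $\|y_k-x^*\|\ge\frac12\exp(-A\sigma^k)$ for all $k$.*

*If $\gamma\le2$, these problems also satisfy (II) with $\alpha_0=1/2$.*

**Proof** Put $r_k=\exp(-A\sigma^k)$ for $k>-n$. Choose $A$ so large that (4.1) holds for all these indices, and that $r_{k+1}\le2^{-k-5}r_k$ for $k\ge1$. By (1.9),

$$r_{k+1}^\gamma=r_k^2r_{k-n}.\tag{4.9}$$

Fix a smooth function $\chi$ that equals 1 on $\|x\|\le1/2$ and vanishes for $\|x\|\ge1$. Let $R_k=r_{k-n}/4$ and

$$p_k(x)=\Big(\frac{\lambda_k(x)}{\lambda_k(w_{k+1})}\Big)^2\chi\Big(\frac{x-w_k}{R_k}\Big).\tag{4.10}$$

The first factor has a double zero at $y_i$ for $k-n<i\le k$. By (4.2), the second factor vanishes near $y_i$ for $i\le k-n$. Both factors equal 1 at $w_{k+1}$. Thus (4.3) holds.

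The ratio in (4.10) is an affine function that equals 1 at $w_{k+1}$ and has gradient of norm at most $2/r_k$. For $\|x-w_k\|\le r_k/8$, its modulus is at most 2 and the second factor is 1. So $\|\nabla p_k(x)\|\le8/r_k$ there, which gives (4.4).

On the support of $p_k$, the ratio has modulus at most $5R_k/r_k$. Hence

$$\|p_k^{(l)}\|\le CR_k^{2-l}/r_k^2,\qquad0\le l\le3,$$

where $C$ denotes constants that depend only on $n$. For $j>k$, Lemma 4.1 and (4.9) give $s_j\|v_k\|\le2r_{k+1}^\gamma=8r_k^2R_k$. Therefore

$$s_j\|v_k\|\,\|p_k^{(l)}\|\le CR_k^{3-l},\qquad0\le l\le3.\tag{4.11}$$

For $l\le2$, these bounds are summable in $k$. The third derivative of $p_k$ vanishes outside the shell $R_k/2\le\|x-w_k\|\le R_k$, and these shells are disjoint because $R_{k+1}+r_{k+1}<R_k/2$. So the first three derivatives of every $s_jG_j$ are bounded by $C$, and its second derivative is bounded by $Cr_{1-n}$. Thus (4.8) satisfies the required bounds, with $\mu_0=4c\Lambda^{-\gamma}$.

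For (a), regard the output as $y_K$. Then $\|y_K-x^*\|\ge|\lambda_K(w_K)|\ge r_K$. For (b), take $K=\infty$ and use (4.2).

Finally, let $\gamma\le2$ and $t=\|x-x^*\|\le1$. The step $d=x^*-x$ gives

$$\mathrm{Max}_t(x)\ge F(x)-F(x^*)-cCr_{1-n}t^2.$$

When $A$ is large, (4.6) shows that the last term is at most half of $F(x)-F(x^*)$. $\square$

Part (a) shows that $N(\varepsilon)\ge K$ whenever $\varepsilon<\exp(-A\sigma^K)$. With Theorem 2.3, this proves Theorem 1.1 for the full class and for minimax problems. Part (b) shows that, when countably many components are admitted, $\sigma$ cannot be increased in (3.6) for any deterministic algorithm whose iterates are evaluation points.

Two other choices of $p_k$ show the role of our assumptions.

**Theorem 4.3** *Let $\mu\le\mu_0(n,\gamma)$ be sufficiently small, and consider minimax problems in $\mathcal P(n,\gamma,\mu)$.*

*(a) If $\gamma=3$, then $N(\varepsilon)\ge c_5\log(1/\varepsilon)$ for some $c_5>0$ and all small $\varepsilon$.*

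*(b) Let $\gamma\ge1$, and let $\bar\sigma>1$ solve $\gamma\bar\sigma(1-\bar\sigma^{-n})=2$. Restrict $f$ to have polynomial components, of any degree, that are bounded by 2 on the complex ball of radius 4. Then still*

$$N(\varepsilon)\ge(1-o(1))\,\frac{\log\log(1/\varepsilon)}{\log\bar\sigma}.$$

**Proof** (a) Take $r_k=(8\Lambda+24)^{-k}$ and $p_k(x)=\chi(4(x-w_k)/r_k)$. Then (4.3) follows from (4.2), and the gradient in (4.4) is zero. Since $s_j\|v_k\|\le2r_{k+1}^3$ for $j>k$, inequality (4.11) holds with $r_k$ in place of $R_k$. The third derivatives are again supported on disjoint shells. As before, the error after $K-1$ evaluations is at least $r_K$.

(b) Fix $\theta>\bar\sigma$, put $r_k=\exp(-A\theta^k)$ with $A$ large, and take

$$p_k(x)=\prod_j\Big(\frac{\lambda_j(x)}{\lambda_j(w_{k+1})}\Big)^2,$$

where $j$ runs through the positive numbers among $k,k-n,k-2n,\dots$. The corresponding hyperplanes cover $y_1,\dots,y_k$, so (4.3) holds.

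By (4.2), each ratio has the form $1+u_j^T(x-w_{k+1})$ with $\|u_j\|\le2/r_j$. For $\|x-w_k\|\le r_k/8$, it follows that

$$\|\nabla p_k(x)\|\le\exp\Big(\sum_jr_k/r_j\Big)\sum_j4/r_j\le60/r_k.$$

This gives (4.4) when $A$ is large.

On the complex ball of radius 4, each ratio has modulus at most $11/r_j$. So, for $l>k$ and large $A$,

$$s_l\|v_k\|\,|p_k(x)|\le2\cdot121^k\exp\Big(-A\theta^k\Big[\gamma\theta-\frac2{1-\theta^{-n}}\Big]\Big)\le2^{-k},$$

because the square bracket is positive. Hence every $s_lG_l$ is a polynomial map bounded by 6 on that ball. Cauchy's estimates supply the required derivative bounds, independently of $\theta$. The error after $K-1$ evaluations is at least $\exp(-A\theta^K)$, and $\theta>\bar\sigma$ is arbitrary. $\square$

## 5. $L_1$ Problem

Now let $h=\|\cdot\|_1$. We keep $r_k$, $p_k$ and $G_k$ from the proof of Theorem 4.2, enlarging $A$ if necessary.

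**Theorem 5.1** *The conclusions of Theorem 4.2 hold for $L_1$ problems. If $\gamma=1$, both parts hold with $m=n$ and $f(x^*)=0$, for minimax as well as for $L_1$ problems.*

**Proof** First let $\gamma>1$. Take the components $c\,s_k(G_{k,i}(x)\pm b_k)$. Since $|a+b|+|a-b|=2\max\{|a|,b\}$ for $b\ge0$, and $\|G_k(x^*)\|\le b_k$, we have

$$F(x)-F(x^*)=2c\sum_{k,i}s_k\max\{0,\ |G_{k,i}(x)|-b_k\}\ge2c\,\Phi(x).$$

So Lemma 4.1 gives the growth condition.

For large $A$, we have $\sum_{j>k}s_j\le2s_{k+1}$ for every $k\ge0$. Therefore (4.11) remains true, with a larger $C$, after summation over $j>k$. The derivative bounds of Theorem 4.2 thus hold in the $L_1$ norm. The rest of that proof is unchanged.

Now let $\gamma=1$, so that $s_k=1$. By (4.11), for large $A$ we have

$$\|G_k'-I\|\le C\sum_iR_i^2\le\tfrac12$$

on the whole of $\mathbb R^n$. Take $f=cG_K$, where $G_\infty=\lim G_k$. The limit exists uniformly with two derivatives, and its second derivative inherits the uniform Lipschitz bound. Then $f(x^*)=0$ and $\|f(x)\|_2\ge\frac c2\|x-x^*\|$, which gives the growth condition in either norm. The value and derivative of $f$ at $y_k$ are those of $cG_k$. So the remaining assertions follow as in Theorem 4.2. $\square$

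This completes the proof of Theorem 1.1.

## 6. Discussion

No condition on multipliers or on the structure of $h$ is needed for superlinear convergence with first derivatives, once the curvature of $f$ is modelled inside $h$. The best possible order is then fixed by the balance $r_{k+1}^\gamma=r_k^2r_{k-n}$ between growth and interpolation error.

For quadratic growth, $\sigma^n(\sigma-1)=1/2$ and $\bar\sigma^{n-1}(\bar\sigma-1)=1$. Thus both $\log\sigma$ and $\log\bar\sigma$ are asymptotic to $(\log n)/n$. By Theorem 4.3, even analytic data change the leading coefficient in (1.10) only by a factor that tends to 1 with the dimension.

For $\gamma=1$ we have $\sigma>2$, so the quadratic rate of the Gauss-Newton method at sharp solutions (Burke and Ferris, 1995) is not optimal. When also $n=1$, we recover the order $1+\sqrt2$ of Traub's (1964) iteration with memory. Maximal orders for scalar equations were found by Brent, Winograd and Wolfe (1973). Orders for systems were studied by Woźniakowski (1974) and Jankowska (1979), and our case $\gamma=1$ is close in spirit to their work.

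The results have three limitations. First, the lower bounds concern deterministic algorithms, and for $\gamma>1$ they use $O(\log\log(1/\varepsilon))$ components, or countably many. They do not exclude a higher asymptotic order for fixed finite $m$. Second, the exact order for smoother $f$ is not determined; for $\gamma<3$ we only place it between $\sigma$ and $\bar\sigma$. Third, the algorithms are designed to count evaluations. The $O(1)$ term in (1.10) may be very large, Section 3 requires global solutions of nonconvex subproblems, and no claim of practical efficiency is made.
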